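# Large-update interior-point methods for $P_*(\kappa)$-horizontal linear complementarity problems with one matrix inversion per update

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large-update methods based on kernel functions solve $\mathcal O((1+2\kappa)\sqrt n\log n)$ Newton systems after each update of the barrier parameter of a $P_*(\kappa)$-horizontal linear complementarity problem (HLCP). We give a randomized method which needs, per update, one matrix inversion, a few matrix products, and an expected $\tilde{\mathcal O}((1+\kappa)^5n^2)$ further operations in real arithmetic. It assumes that $\kappa$ is given, together with a strictly feasible point in the usual large neighborhood of the central path. Thus $\kappa$ no longer multiplies the cost $\mathcal O(n^\omega)$ of an inversion. If $1+\kappa\le n^c$ for a constant $c<(\omega-2)/5$, the complementarity gap is reduced by any fixed power of $n$ in $\mathcal O(n^\omega)$ expected operations. For very large $\kappa$, earlier bounds remain better.

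## 1 Introduction

Let $M,N\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$. The HLCP asks for a solution of

$$-Mx+Ns=q,\qquad xs=0,\qquad (x;s)\ge0. \tag{1}$$

We assume that $\{M,N\}$ is a $P_*(\kappa)$-pair for a given $\kappa\ge0$, that is,

$$-M\xi+N\eta=0\quad\Longrightarrow\quad \xi^T\eta\ge-4\kappa\sum_{i}\max\{\xi_i\eta_i,0\}. \tag{2}$$

The monotone case $\kappa=0$ contains linear optimization (LO) and convex quadratic optimization. We write $\chi:=1+4\kappa$ and $\mathcal L:=\log(n\mu^0/\epsilon)$, where $\mu^0$ is the initial barrier parameter and $\epsilon$ is the accuracy.

Interior-point methods (IPMs) for this class go back to Kojima *et al.* [1]. Building on the kernel functions of Peng *et al.* [2] and Bai *et al.* [3], Lee, Cho and Cho [4] proved that $\mathcal O(\chi\sqrt n\log n\,\mathcal L)$ Newton systems suffice for a large-update method, and $\mathcal O(\chi\sqrt n\,\mathcal L)$ for a small-update method. Potra [5] reached the second bound in a wide neighborhood. For the standard problem, Ma *et al.* [6] recently reduced the gap by a constant factor with $\mathcal O(\min\{\chi\sqrt n,\sqrt\chi\,n^{9/8}\})$ Newton systems. E.-Nagy and Végh [7] replaced $\kappa$ by its best value under rescaling, at the price of a larger polynomial in the input size. In these bounds, a power of the handicap multiplies the cost of a dense linear system.

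More is known about the total cost when $\kappa=0$. Kojima *et al.* [8] saved a factor $\sqrt n$ by rank-one updates, and Cohen *et al.* [9] solved LO in the current matrix multiplication time. The work closest to ours is that of Jiang *et al.* [10]. They perform a large update for LO with one inversion and $\tilde{\mathcal O}(n^2)$ further operations. Their inner method solves a nonexpansive fixed-point equation, and nonexpansiveness can fail as soon as $\kappa>0$.

We show that one inversion per update suffices for every $\kappa$. From any starting point admitted in the large-update analysis of [4], our method performs $\mathcal O(\mathcal L)$ inversions and has expected total cost

$$\bigl(\mathcal O(n^\omega)+\tilde{\mathcal O}(\chi^5n^2)\bigr)\,\mathcal L. \tag{3}$$

If $\chi=\mathcal O(n^c)$ with a constant $c<(\omega-2)/5$, still larger updates give

$$\mathcal O\bigl(n^\omega(1+\mathcal L/\log n)\bigr), \tag{4}$$

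which does not depend on $\kappa$. Shorter updates, started in a correspondingly narrower neighborhood, give

$$\tilde{\mathcal O}\bigl(n^\omega+\chi^{5/4}n^{(3\omega+2)/4}+\chi^2n^2\bigr)\,\mathcal L. \tag{5}$$

For $\chi\le n^{5/4}$, the best cost that follows from [4–6] is $\mathcal O(\chi n^{\omega+1/2}\mathcal L)$. In its range, (4) removes the whole factor $\chi\sqrt n$. The bound (5) is smaller than the earlier one by a power of $n$ whenever $\chi\le n^c$ with $c<\min\{5/4,\omega-3/2\}$. For very large $\kappa$ we obtain no improvement over [6]. The gain concerns the number of inversions and the total work: the method takes many inner steps, but they solve no linear system.

The plan of one inversion per update, with an $\ell_1$ bound limiting the number of coordinates that move far, is due to [10]. We add two ingredients. The first is a nonconvex kernel function of two variables whose local curvatures have a small sum. Its approximate stationary points are almost central, which is a quantitative form, in the sense of Polyak [11], of the link between sufficiency and stationary points found by Cottle *et al.* [12]. The second is a multilevel descent method which finds such points without convexity. Related ideas are the nested models of Nash [13] and the skipping of expensive gradients by Lan [14].

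Section 2 describes the scaling and the outer algorithm. Section 3 introduces the kernel function and analyzes the inner method. Section 4 derives (3)–(5).

Notational conventions: $I:=\{1,\dots,n\}$, $\mathbf e$ is the vector of ones, and products, quotients and roots of vectors are componentwise. We assume $n\ge2$ and $\mathcal L\ge1$. We fix any $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied, and hence inverted [15], in $\mathcal O(n^\omega)$ operations. The preprint [16] permits every $\omega>9/4$. Real arithmetic operations, square roots, comparisons, memory accesses and random bits have unit cost. The symbol $\tilde{\mathcal O}$ hides a fixed power of $\log(n+\chi+F+F/\tau)$, with $\tau$ and $F$ as in Section 2. In (3) and (5) this is a power of $\log(n\chi)$.

## 2 Preliminaries

For a strictly feasible point $(x;s)$ and $\mu>0$, put $v:=\sqrt{xs/\mu}$. We measure proximity to the central path with a kernel function from [3]:

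$$\psi(t):=\frac{t^2-1}{2}+e^{1/t-1}-1,\qquad \Psi(v):=\sum_i\psi(v_i).$$

The inequalities $e^z\ge1+z$ and, for $z\le1$, $e^z\le1+z+z^2$ give

$$\psi(t)\ge\frac{t^2-1}2-\log t\ge\frac{(t-1)^2}2\quad(t>0),\qquad \psi(t)\le\Bigl(\frac12+\frac1t+\frac1{t^2}\Bigr)(t-1)^2\quad\bigl(t\ge\tfrac12\bigr). \tag{6}$$

**Remark 2.1** Let $g:=e^{t^{-r}-1}$ and $a,r\ge1$. The kernel functions of [4] are

$$\psi_1(t)=\frac{e(t^2-1)}2+\frac{e^{ae(g-1)}-1}{ar},\qquad \psi_2(t)=\frac{t^2-1}2+\frac{e^{a(g-1)}-1}{ar}.$$

Two applications of Bernoulli's inequality give $(g-1)/r\ge e^{1/t-1}-1$. Hence $\psi_1\ge e\psi$ and $\psi_2\ge\psi$. The starting condition in [4, Table 6] therefore implies our starting condition $\Psi(v)\le\tau$.

Fix a threshold $\tau>0$ and an update parameter $\theta\in(0,1)$, and define

$$F:=\frac{11(\tau+n\theta^2)}{1-\theta}.$$

**Lemma 2.2** *If $\Psi(v)\le\tau$, then $v^+:=v/\sqrt{1-\theta}$ satisfies $\Psi(v^+)\le F$.*

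*Proof* If $v_i^+\le1$, then $\psi(v_i^+)\le\psi(v_i)$. Otherwise (6) and $1-\sqrt{1-\theta}\le\theta$ give
$$\psi(v_i^+)\le\tfrac52(v_i^+-1)^2\le\frac{5((v_i-1)^2+\theta^2)}{1-\theta}.$$
Sum over $i$ and use $\|v-\mathbf e\|^2\le2\tau$. □

After each update of $\mu$ we fix a scaling. Let $d:=\sqrt{x/s}$ and $D:=\operatorname{diag}(d)$, and represent a point $(x';s')$ by

$$u=\Bigl(\frac{x'}{\sqrt\mu\,d};\frac{ds'}{\sqrt\mu}\Bigr). \tag{7}$$

We regard $u$ as a list of $n$ pairs $u_i\in\mathbf R^2$, with Euclidean lengths $|u_i|$. The current point becomes $\bar u=(v;v)$. The linear equations of (1) become $u\in\bar u+V$, where $V:=\ker A$ and $A:=(-MD\ \ ND^{-1})$.

**Lemma 2.3**

(i) *If $(\xi;\eta)\in V$ and $\xi_i\eta_i=a_i^+-a_i^-$ with $a_i^\pm\ge0$, then $\sum_ia_i^-\le\chi\sum_ia_i^+$.*

(ii) *For all vectors $k>0$ and $g\in\mathbf R^n$ there is a unique $(\xi;\eta)\in V$ with $k\xi+\eta=g$. It satisfies*
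$$\sum_i\bigl(k_i\xi_i^2+\eta_i^2/k_i\bigr)\le\chi\sum_ig_i^2/k_i.$$

*Proof* The inequality in (2) holds on $V$, and $\max\{\xi_i\eta_i,0\}\le a_i^+$. This proves (i). Taking $a_i^\pm=(k_i\xi_i\pm\eta_i)^2/(4k_i)$ gives the estimate in (ii). That estimate shows that $(\xi;\eta)\mapsto k\xi+\eta$ is injective on $V$. Since $\dim V\ge n$, it is bijective. □

In particular $A$ has rank $n$. The orthogonal projector onto $V$ is $P=\mathrm{Id}-A^T(AA^T)^{-1}A$, and computing it takes one inversion and a few products. Algorithm 1 uses no other inversion. Its inner procedure DESCEND is defined in the next section.

**Algorithm 1** Outer algorithm for the $P_*(\kappa)$-HLCP

```
Input: κ ≥ 0, τ > 0, ϵ > 0, 0 < θ < 1;
       a strictly feasible (x^0; s^0) and μ^0 > 0 with Ψ(v^0) ≤ τ.
x := x^0; s := s^0; μ := μ^0;
while nμ ≥ ϵ do
    μ := (1 − θ)μ;
    compute v, d and P;  u := (v; v);  E := 2F;
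    while E > min{τ/28, 1/2} do
        u := DESCEND(u, E);  E := E/2;
    let (x; s) be the point represented by u in (7);
```

## 3 New kernel function

Throughout this section $\Psi(v)\le F$, and $x,s$ denote scaled variables, so that $u_i=(x_i,s_i)$. Let $p$ be the least power of two with $2^p\ge24p(1+F)$, and put

$$\lambda:=\frac{2^{15}\chi pF}{\tau},\qquad \rho:=\frac1{16p\lambda}.$$

Then $p=\mathcal O(\log(2+F))$. Since $e^{1/v_i-1}\le F+3/2$, we have $v_i\ge1/p\ge1/\lambda$.

Table 1 defines a continuous decreasing function $\beta$. It agrees with $1/t$ on a bounded window and satisfies $\beta(t)\ge1/t$ and $\beta(\beta(t))=t$ for all $t>0$. Barrier terms of logarithmic degree were introduced in [2].

**Table 1 The function $\beta$**

| range | $\beta(t)$ | $-t\beta'(t)/\beta(t)$ |
|---|---|---|
| $0<t\le1/\lambda$ | $\lambda(\lambda t)^{-p}$ | $p$ |
| $1/\lambda\le t\le\lambda$ | $1/t$ | $1$ |
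| $t\ge\lambda$ | $\lambda^{-1}(t/\lambda)^{-1/p}$ | $1/p$ |

For $x,s>0$ our kernel function and its sum are

$$\phi(x,s):=xs-1-\int_1^x\beta(t)\,dt-\int_1^s\beta(t)\,dt,\qquad \Phi(u):=\sum_i\phi(u_i).$$

The gradient $\nabla\phi=(s-\beta(x),\,x-\beta(s))$ vanishes on the curve $s=\beta(x)$, which contains $(1,1)$. Hence $\phi$ vanishes on this curve, and

$$0\le\phi(x,s)=\int_{\beta(x)}^s\bigl(x-\beta(t)\bigr)\,dt\le\bigl(s-\beta(x)\bigr)\bigl(x-\beta(s)\bigr). \tag{8}$$

Let $\Delta(u)$ be the sum over all pairs of the right-hand side of (8), so that $\Phi\le\Delta$. Both $\nabla\phi$ and $\Delta$ can be evaluated with arithmetic operations and square roots.

To measure curvature, define

$$\sigma(t):=p\max\Bigl\{\frac{\beta(t)}t,\frac t{\beta(t)}\Bigr\},\qquad B(x,s):=\sigma(x)+\sigma(s).$$

The function $\sigma$ decreases on $(0,1]$ and increases on $[1,\infty)$. By Table 1, wherever the derivatives exist,

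$$\sigma(\beta(t))=\sigma(t),\qquad \frac1{\sigma(t)}\le|\beta'(t)|\le\sigma(t),\qquad \Bigl|\frac{t\sigma'(t)}{\sigma(t)}\Bigr|\le p+1. \tag{9}$$

For the hyperbola $s=1/x$ the corresponding quantity grows like $t^2$, whereas $\sigma$ grows almost linearly. This is why an $\ell_1$ bound on the variables will control $\sum_iB(u_i)$.

**Lemma 3.1** *For $x,s>0$ let $a:=\max\{x,s\}$, $m:=\min\{x,s\}$, $w:=xs$, $b:=\max\{a/\lambda-1,0\}$, and $\phi:=\phi(x,s)$. Then*

(i) *$\phi\ge w-1-\log w$ if $w\le1$;*

(ii) *$|\sqrt w-1|\le\sqrt\phi+\sqrt b$;*

(iii) *$\beta(m)\le\max\{6a,\,6p\phi/m\}$.*

*Proof* By symmetry and (8), $\phi=\int_{\beta(a)}^m(a-\beta(t))\,dt$. If $w\le1$, then $m\le1/a\le\beta(a)$, and so
$$\phi\ge\int_m^{1/a}\Bigl(\frac1t-a\Bigr)dt=w-1-\log w\ge(\sqrt w-1)^2.$$
This proves (i), and (ii) for $w\le1$.

Let $w>1$. Then $a>1$, and $w_0:=a\beta(a)$ satisfies $1\le w_0\le1+b$. If $w\le w_0$, (ii) follows. Otherwise $m>\beta(a)$. On $[\beta(a),a]$ we have $t\beta(t)\le w_0$ by Table 1, so
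$$\phi\ge\int_{\beta(a)}^m\Bigl(a-\frac{w_0}t\Bigr)dt=w-w_0-w_0\log\frac w{w_0}\ge\bigl(\sqrt w-\sqrt{w_0}\bigr)^2,$$
and (ii) follows again.

For (iii), suppose that $\beta(m)>6a$. For $m\le t\le(1+1/p)m$ we have $\beta(t)\ge(1+1/p)^{-p}\beta(m)\ge\beta(m)/3$. Thus $\beta(t)-a\ge\beta(m)/6$ on this interval, and $\phi\ge m\beta(m)/(6p)$. □

The inner iterates will stay in the set

$$\Omega:=\{u\in\bar u+V:\ u>0,\ \Phi(u)\le2F\}.$$

**Lemma 3.2** *We have $\bar u\in\Omega$. Every $u\in\Omega$ has the following properties.*

(i) *If $\Phi(u)\le\min\{\tau/28,1/2\}$, then $\Psi(\sqrt{xs})\le\tau$.*

(ii) *$\sum_iB(u_i)\le300p^2(n+\lambda^2F)$.*

(iii) *The closed disc of radius $\rho$ about $u_i$ lies in the open positive quadrant. On this disc $B\le2B(u_i)$, and $\nabla\phi$ is Lipschitz with constant $2B(u_i)$.*

*Proof* Since $v_i\ge1/\lambda$, Table 1 and (6) give $\phi(v_i,v_i)\le v_i^2-1-2\log v_i\le2\psi(v_i)$. Hence $\bar u\in\Omega$.

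Let $u\in\Omega$, and use the notation of Lemma 3.1 for each pair. Put
$$Y:=\sum_{i:\,a_i\ge2}a_i,\qquad Z:=\sum_ib_i\le Y/\lambda.$$
We apply Lemma 2.3(i) to $u-\bar u$, using the identity
$$(x_i-v_i)(s_i-v_i)=(\sqrt{w_i}-v_i)^2-v_i(\sqrt{x_i}-\sqrt{s_i})^2.$$
With $v_i\ge1/p$, Lemma 3.1(ii) and $\|v-\mathbf e\|^2\le2F$, we obtain
$$\sum_i(\sqrt{x_i}-\sqrt{s_i})^2\le\chi p\sum_i(\sqrt{w_i}-v_i)^2\le3\chi p(4F+Z).$$
Lemma 3.1(ii) also gives $\sum_i(\sqrt{w_i}-1)^2\le2(\Phi(u)+Z)$. If $a_i\ge2$, then, because $\sqrt{m_i}\le w_i^{1/4}$,
$$a_i\le12(\sqrt{a_i}-1)^2\le24\bigl((\sqrt{x_i}-\sqrt{s_i})^2+(\sqrt{w_i}-1)^2\bigr).$$
Therefore $Y\le120\chi p(4F+Y/\lambda)$. As $\lambda\ge240\chi p$, we conclude that

$$Y\le960\chi pF\le\lambda\tau/28,\qquad Z\le\tau/28. \tag{10}$$

(i) Lemma 3.1(i) and $\phi(u_i)\le1/2$ force $w_i\ge1/4$. By (6) and (10),
$$\Psi(\sqrt w)\le7\sum_i(\sqrt{w_i}-1)^2\le14(\Phi(u)+Z)\le\tau.$$

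(ii) By (10), $a_i\le\lambda(1+F)$, so $6a_i\le2^p\lambda$. If $m_i<1/(2\lambda)$, then $\beta(m_i)>2^p\lambda\ge6a_i$ and $m_i\beta(m_i)>2^{p-1}\ge6p\phi(u_i)$. This contradicts Lemma 3.1(iii). Thus

$$m_i\ge1/(2\lambda). \tag{11}$$

Let $t_i:=\max\{a_i,\beta(m_i)\}$. Then $1\le t_i\le2^p\lambda$, and $t_i\le\max\{6a_i,12p\lambda\phi(u_i)\}$. Both $x_i$ and $s_i$ lie in $[\beta(t_i),t_i]$, so
$$B(u_i)\le2\sigma(t_i)\le2p\min\{t_i^2,2\lambda t_i\}.$$
Use the first estimate when $t_i\le12$ and the second otherwise. This gives
$$\sum_iB(u_i)\le288pn+24p\lambda Y+48p^2\lambda^2\Phi(u),$$
and (ii) follows from $Y\le\lambda F$.

(iii) By (11), a move of length at most $\rho$ changes the logarithm of each variable by at most $1/(4p)$. By (9), $\sigma$ then grows by a factor of at most $e^{1/2}<2$. On the disc, $\nabla\phi$ consequently has Lipschitz constant at most $1+2\max\{\sigma(x_i),\sigma(s_i)\}\le2B(u_i)$. □

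The function $\Phi$ is not convex. The next lemma takes the place of convexity. Write $\|\zeta\|_u^2:=\sum_iB(u_i)|\zeta_i|^2$.

**Lemma 3.3** *If $u>0$ and $\nabla\Phi(u)-\zeta$ is orthogonal to $V$, then $\Delta(u)\le\chi\|\zeta\|_u^2$.*

*Proof* Put $g_i:=s_i-\beta(x_i)$ and $g_i':=x_i-\beta(s_i)$. Then $g_i=k_ig_i'$, where $k_i$ is the mean of $|\beta'|$ between $\beta(s_i)$ and $x_i$. If these points coincide, we take $k_i=1$. By (9) and the shape of $\sigma$, $1/B(u_i)\le k_i\le B(u_i)$.

Choose $(\xi;\eta)\in V$ with $k\xi+\eta=g$ by Lemma 2.3(ii). Since $\sum_ig_i^2/k_i=\Delta(u)$,
$$\Delta(u)=\sum_ig_i'(k_i\xi_i+\eta_i)=\nabla\Phi(u)^T(\xi;\eta)=\zeta^T(\xi;\eta)\le\|\zeta\|_u\sqrt{\chi\Delta(u)}.$$
This proves the claim. □

We now define DESCEND. Its input is a point $u\in\Omega$ and a number $E>0$ with $\Phi(u)\le E\le2F$. Let $J$ be the least positive integer such that

$$H:=2^J\ge600J^2p^2(n+\lambda^2F),$$

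and for $0\le j\le J$ put

$$L_j:=2^j,\qquad \gamma_j:=\frac{E}{72\chi J^2L_j^2},\qquad \rho_0:=\frac\rho J.$$

Note that $H\rho_0^2>2F\ge E$.

The procedure keeps a stack of *open levels* $0,1,\dots,j$. Level $l$ has an anchor $c^l$ and an index set $S_l$, with $I=S_0\supseteq S_1\supseteq\dots\supseteq S_j$. Its model of $\Phi$ is $\Phi_l(u):=\sum_i\phi_{l,i}(u_i)$, where $\phi_{l,i}:=\phi$ for $i\in S_l$, and

$$\phi_{l,i}(z):=\phi_{l-1,i}(c_i^l)+\nabla\phi_{l-1,i}(c_i^l)^T(z-c_i^l)+L_l|z-c_i^l|^2\qquad(i\notin S_l).$$

The models always refer to the current sets. Outside $S_l$ all pairs have the same curvature, which will let us work at level $l$ with only the block of $P$ indexed by $S_l$. A level is closed when these pairs have moved far enough, as measured by

$$T_l:=L_l\sum_{i\notin S_l}|u_i-c_i^l|^2.$$

Since $T_0=0$, level $0$ is never closed.

**Algorithm 2** DESCEND$(u,E)$

```
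j := 0;  c^0 := u;  S_0 := I;
loop
    while j < J do                                          (open)
        j := j + 1;  c^j := u;
        S_j := {i ∈ S_{j−1} : 2B(u_i) > L_j};
    u := u − P∇Φ_J(u)/(2L_J);                               (step)
    if T_J < γ_J then return u;
    repeat
        j := j − 1;                                         (close)
        add every i ∉ S_j with |u_i − c^j_i| > ρ_0
            to all of S_1, …, S_j;                          (promote)
    until T_j < γ_j;
```

Two facts follow directly from these rules. First, a promoted index joins all open sets, so

$$2B(c_i^l)\le L_l\qquad\text{for } i\in S_{l-1}\setminus S_l. \tag{12}$$

Second, level $l+1$ is opened either just after level $l$, or just after level $l$ has performed its promotions and passed the test $T_l<\gamma_l$. Afterwards $S_l$ can only grow. Thus, while level $l+1$ is open,

$$|c_i^{l+1}-c_i^l|\le\rho_0\ \ (i\notin S_l),\qquad L_l\sum_{i\notin S_l}|c_i^{l+1}-c_i^l|^2<\gamma_l. \tag{13}$$

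Our potential is $W:=\Phi_j(u)$, where $j$ is the last open level.

**Lemma 3.4** *Throughout Algorithm 2 we have $u\in\Omega$, and the following statements hold.*

(i) *For every open level $l\ge1$ and every $i\notin S_l$, we have $B(u_i)\le L_l$ and*
$$\phi_{l,i}(u_i)-\phi_{l-1,i}(u_i)\ge\tfrac12L_l|u_i-c_i^l|^2,\qquad |\nabla\phi_{l,i}(u_i)-\nabla\phi_{l-1,i}(u_i)|\le3L_l|u_i-c_i^l|.$$

(ii) *$W$ stays in $[0,E]$ and never increases. Closing level $l$ decreases it by at least $T_l/2\ge\gamma_l/2$. Promoting $i$ at level $l$ decreases it by at least $\frac12L_l|u_i-c_i^l|^2$.*

(iii) *Level $l$ is opened at most $1+2E/\gamma_l$ times, and $|S_l|\le5H/L_l$. Moreover, $S_J$ is empty.*

*Proof* We show by induction over the operations that $u$ and all anchors lie in $\Omega$, that $W\le E$, and that

$$|u_i-c_i^l|\le\rho\qquad\text{for all open }l\text{ and all }i\notin S_l. \tag{14}$$

Suppose that the anchors lie in $\Omega$ and that a point $u$ satisfies (14). For $i\notin S_l$, the gradient of $\phi_{l-1,i}$ is $L_l$-Lipschitz on the segment from $c_i^l$ to $u_i$. If $i\in S_{l-1}$, this follows from (12) and Lemma 3.2(iii). Otherwise $\phi_{l-1,i}$ has Hessian $2L_{l-1}\mathrm{Id}=L_l\mathrm{Id}$. Taylor's formula now gives the two displayed estimates in (i). Applying (12) and Lemma 3.2(iii) at the first level whose set omits $i$ gives $u_i>0$ and $B(u_i)\le L_l$.

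Opening a level preserves (14) and $W$. Closing and promoting preserve (14), and by (i) they decrease $W$ as stated in (ii).

It remains to consider a step. By Lemma 3.2(ii) and the choice of $J$, the set $S_J$ is empty. Thus $\Phi_J$ is a quadratic with Hessian $2H\,\mathrm{Id}$, and the step $\delta$ leads to its minimizer on $\bar u+V$. For $0\le t\le1$, the partial step $t\delta$ decreases $\Phi_J$ by at least $H\|t\delta\|^2$.

If $\|t\delta\|\le\rho_0$, then (13) and the nesting of the sets show that $c^J+t\delta$ satisfies (14). This point is therefore positive, and at it
$$0\le\Phi\le\Phi_J\le E-H\|t\delta\|^2.$$
Since $H\rho_0^2>E$, the length $\|t\delta\|$ cannot reach $\rho_0$. Hence these conclusions hold for the full step. This completes the induction and proves (i) and (ii).

The number of openings is bounded by (ii), so the algorithm terminates. When level $l$ is opened, Lemma 3.2(ii) gives $|S_l|\le H/L_l$. By (ii), the whole run contains at most $2E/(L_k\rho_0^2)\le2H/L_k$ promotions at level $k$. Summing over $k\ge l$ proves (iii). □

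**Lemma 3.5** *The output of Algorithm 2 satisfies $\Phi(u)\le\Delta(u)\le E/2$.*

*Proof* At the output, $\nabla\Phi_J(u)$ is orthogonal to $V$, and $T_J<\gamma_J$. By (13) and the nesting of the sets,
$$\Bigl(\sum_{i\notin S_l}|u_i-c_i^l|^2\Bigr)^{1/2}\le\sum_{k=l}^J\sqrt{\gamma_k/L_k}\le2\sqrt{\gamma_l/L_l}.$$
The vector $\zeta^l:=\nabla\Phi_{l-1}(u)-\nabla\Phi_l(u)$ vanishes on $S_l$. Lemma 3.4(i) therefore gives
$$\|\zeta^l\|_u\le6L_l\sqrt{\gamma_l}=\frac1J\sqrt{\frac E{2\chi}}.$$
Apply Lemma 3.3 with $\zeta=\sum_{l=1}^J\zeta^l=\nabla\Phi(u)-\nabla\Phi_J(u)$. □

Level $l$ is visited $\tilde{\mathcal O}(\chi L_l^2)$ times, and its block of $P$ has $\mathcal O(H^2/L_l^2)$ entries. To benefit from this balance, we must avoid forming $u$ explicitly.

**Lemma 3.6** *Given $P$, Algorithm 2 can be implemented with the following costs, apart from finding the indices to be promoted.*

(i) *Opening or closing level $l+1$, and computing $T_l$ and the pairs $u_i$, $i\in S_l$, when $l$ is the last open level, take $\tilde{\mathcal O}(1+|S_l|^2)$ operations. A step takes $\mathcal O(1)$.*

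(ii) *Promoting one index takes $\mathcal O(nJ)$ operations.*

(iii) *For any open level $l$, a vector $z$ with $u-c^l=Pz$ can be written down in $\mathcal O(nJ)$ operations.*

*Proof* For $l\ge1$ let $g^l$ be the value of $\nabla\Phi_{l-1}(c^l)$ at the moment when level $l$ is opened. Put $g^0:=0$ and $h^l:=Pg^l$. For the last open level $j$, write $c^{j+1}:=u$.

Level $l$ stores the number $\|h^l\|^2$ and the pairs $c_i^l,g_i^l,h_i^l$ for $i\in S_l$. It also stores a scalar $\alpha_l$ and a vector $y^l$ supported in $S_l$, both initially zero, such that

$$c^{l+1}=c^l+\alpha_lh^l+Py^l. \tag{15}$$

For $i\notin S_l$ we have $\nabla\phi_{l,i}(z)=g_i^l+2L_l(z-c_i^l)$. Hence, when level $l+1$ is opened,

$$g^{l+1}=g^l+2L_l(c^{l+1}-c^l)+r^l \tag{16}$$

with $r^l$ supported in $S_l$. We compute $r^l$ from $g_i^{l+1}=\nabla\phi(c_i^{l+1})$, $i\in S_l$, and store it. Applying $P$ to (16) gives

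$$h^{l+1}=(1+2L_l\alpha_l)h^l+P(2L_ly^l+r^l). \tag{17}$$

For any scalar $\alpha$ and any $y$ supported in $S_l$, the components of $\alpha h^l+Py$ on $S_l$ cost $\mathcal O(1+|S_l|^2)$ operations. So does
$$\|\alpha h^l+Py\|^2=\alpha^2\|h^l\|^2+2\alpha\,y^Th^l+y^TPy.$$
This supplies all the data of level $l+1$. It also gives $T_l$, by subtracting the contribution of $S_l$ from the squared norm.

A step sets $\alpha_J:=-1/(2L_J)$. By (15) and (17), closing level $l+1$ replaces $(\alpha_l,y^l)$ by
$$\bigl(\alpha_l+\alpha_{l+1}(1+2L_l\alpha_l),\ \ y^l+\alpha_{l+1}(2L_ly^l+r^l)+y^{l+1}\bigr).$$
This proves (i).

For (ii), evaluate the $i$th pairs in (15)–(17) successively for $l=0,\dots,j-1$. For (iii), use (17) to compute vectors $z^l$ with $h^l=Pz^l$, starting from $z^0=0$, and substitute them into (15). □

Randomness is needed only to find the indices to be promoted. We use the sketch of Charikar *et al.* [17] and check its candidates exactly, a device used for IPMs by van den Brand *et al.* [18].

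**Theorem 3.7** *Let $P$ be given, and let $u\in\Omega$ and $E>0$ satisfy $\Phi(u)\le E\le2F$. A point $u'\in\Omega$ with $\Phi(u')\le E/2$ can be computed in an expected number of $\tilde{\mathcal O}(\chi(n+\lambda^2F)^2)$ operations.*

*Proof* By Lemma 3.4(iii), the operations in Lemma 3.6(i) have total cost
$$\sum_{l=0}^{J-1}\tilde{\mathcal O}\Bigl(\frac E{\gamma_{l+1}}\cdot\frac{H^2}{L_l^2}\Bigr)=\tilde{\mathcal O}(\chi H^2).$$

Consider the moment just before the promotions at a level $j$. Let $\delta$ equal $u-c^j$ outside $S_j$ and zero on $S_j$, and put $k:=\|\delta\|^2/\rho_0^2$. The number $k$ is known by Lemma 3.6(i). If $k\le1$, nothing is promoted. Otherwise we say that a *search* occurs.

We first bound the sum of the numbers $k$. The promoted indices contribute to $L_j\|\delta\|^2$ at most twice the decrease of $W$ that they cause. The remaining part is the value of $T_j$ after the promotions. If $T_j\ge\gamma_j$, it is at most twice the decrease caused by closing level $j$ next. If $T_j<\gamma_j=4\gamma_{j+1}$, it is at most eight times the decrease caused by the preceding closing of level $j+1$. Hence

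$$\sum_{\text{searches}}k\le10E/\rho_0^2\le10H. \tag{18}$$

We next carry out a search in $\tilde{\mathcal O}(kn)$ operations. Obtain $z$ with $u-c^j=Pz$, and let $R$ be the least power of two with $R\ge576k$. If $R>n$, compute $Pz$ directly.

Otherwise use a random $R\times2n$ matrix $\Pi$ with independent columns, each containing one random sign in a uniformly random row. For fixed $\delta$, each entry of $\Pi^T\Pi\delta$ is an unbiased estimate of the corresponding entry of $\delta$, with variance at most $\|\delta\|^2/R$. By Chebyshev's inequality, its error exceeds $\rho_0/8$ with probability at most $1/9$. The median over $\mathcal O(\log H)$ independent copies of $\Pi$ reduces this probability to $1/(40nH)$.

Before the run, we draw these copies for all powers of two $R\le n$ and compute the products $\Pi P$. This costs $\tilde{\mathcal O}(n^2)$. During a search, $\Pi\delta$ is obtained from $(\Pi P)z$ by subtracting the known contribution of $S_j$. All estimates are thus available in $\tilde{\mathcal O}(kn)$ operations.

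Call $i\notin S_j$ a candidate if its estimated pair has length greater than $3\rho_0/4$. If the estimates are accurate, every index with $|\delta_i|>\rho_0$ is a candidate, and every candidate has $|\delta_i|>\rho_0/2$. There are then at most $4k$ candidates. We compute $(Pz)_i$ exactly for each of them and apply the promotion rule. By (18) and Lemma 3.6(ii), all searches and promotions cost $\tilde{\mathcal O}(nH)$.

Algorithm 2 itself is deterministic, so its vectors $\delta$ do not depend on the sketches. By (18) it makes at most $10H$ searches. With probability at least $1/2$, all estimates for these fixed vectors are accurate. On this event the implementation follows Algorithm 2 exactly, by induction over the searches.

Finally, we stop an attempt if it exceeds the above operation bound or needs $\beta$ at a nonpositive argument. Otherwise we form its output $u'=c^0+Pz$, which always lies in $\bar u+V$. We accept it if $u'>0$ and $\Delta(u')\le E/2$, and repeat unsuccessful attempts with new sketches. An accepted point has the required properties. By Lemma 3.5, the expected number of attempts is at most two. Since $H=\tilde{\mathcal O}(n+\lambda^2F)$, the theorem follows. □

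## 4 Application to the interior-point algorithm

In Algorithm 1 we implement DESCEND as in Theorem 3.7.

**Theorem 4.1** *Let $\{M,N\}$ be a $P_*(\kappa)$-pair with $\kappa$ given. Let $\tau>0$ and $0<\theta<1$, and let $(x^0;s^0)$ be strictly feasible with $\Psi(\sqrt{x^0s^0/\mu^0})\le\tau$. With probability one, Algorithm 1 returns a strictly feasible point satisfying*
$$x^Ts\le\bigl(1+\sqrt{2\tau/n}\bigr)^2\epsilon.$$
*It performs at most $1+\mathcal L/\log\frac1{1-\theta}$ updates. Each update uses one $n\times n$ inversion, $\mathcal O(1)$ matrix products, and an expected number of*

$$\tilde{\mathcal O}\Bigl(\chi\bigl(n+\chi^2F^3/\tau^2\bigr)^2\Bigr) \tag{19}$$

*further operations, where $\chi=1+4\kappa$ and $F=11(\tau+n\theta^2)/(1-\theta)$.*

*Proof* Suppose that an outer iteration starts at a strictly feasible point with $\Psi(v)\le\tau$.

Step 1: After the update of $\mu$, Lemma 2.2 gives $\Psi(v)\le F$. By Lemma 3.2, $\bar u\in\Omega$.

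Step 2: By Theorem 3.7, the inner loop maintains $u\in\Omega$ and $\Phi(u)\le E$. It makes $\mathcal O(\log(2+F+F/\tau))$ calls, all with the same $P$. Since $\lambda^2F=\tilde{\mathcal O}(\chi^2F^3/\tau^2)$, their expected cost is (19).

Step 3: By Lemma 3.2(i), the next outer iteration again starts at a strictly feasible point with $\Psi(v)\le\tau$.

Step 4: The number of updates follows from the stopping rule. At termination, $n\mu<\epsilon$, and (6) gives $x^Ts=\mu\|v\|^2\le\mu(\sqrt n+\sqrt{2\tau})^2$. □

**Corollary 4.2** *Under the assumptions of Theorem 4.1, the following choices give $x^Ts=\mathcal O(\epsilon)$.*

(i) *For $\tau=\Theta(n)$ and constant $\theta$, there are $\mathcal O(\mathcal L)$ inversions, and the expected total cost is* (3).

(ii) *Let $\chi=\mathcal O(n^c)$ for a constant $0\le c<(\omega-2)/5$, and put $\nu:=(\omega-2-5c)/7$. For $\tau=\Theta(n)$ and $\theta=1-n^{-\nu}$, there are $\mathcal O(1+\mathcal L/\log n)$ inversions, and the expected total cost is* (4).

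(iii) *For*
$$\theta=\tfrac12\min\Bigl\{1,\max\bigl\{\chi^{-1},(n^{\omega-2}/\chi^5)^{1/4}\bigr\}\Bigr\},\qquad \tau=n\theta^2,$$
*the expected total cost is* (5).

*Proof* In (i), $F=\mathcal O(n)$, so (19) is $\tilde{\mathcal O}(\chi^5n^2)$.

In (ii), $F=\mathcal O(n^{1+\nu})$, so (19) is
$$\tilde{\mathcal O}(n^{5c+2+6\nu})=\tilde{\mathcal O}(n^{\omega-\nu})=\mathcal O(n^\omega).$$
There are at most $1+\mathcal L/(\nu\log n)$ updates.

In (iii), $F\le44\tau$ and $\chi\theta\ge1/2$, so (19) is $\tilde{\mathcal O}(\chi^5\theta^4n^2)$. There are $\mathcal O(\mathcal L/\theta)$ updates, and the total cost is $\tilde{\mathcal O}(n^\omega/\theta+\chi^5\theta^3n^2)\,\mathcal L$. Substituting $\theta$ gives (5). □

**Remark 4.3** With classical matrix arithmetic, Corollary 4.2(ii) applies for every $c<1/5$. With the exponent of [16], it applies for every $c\le1/20$. In these ranges, an accuracy $\epsilon=\mu^0n^{-\mathcal O(1)}$ requires a constant number of inversions, whereas the large-update bound of [4] is $\mathcal O((1+2\kappa)\sqrt n\log^2n)$ Newton systems. Our constants and logarithmic factors are large, and we make no claim about bit complexity or practical performance.
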